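# Box-Filling Dependent Sources Are Identifiable from Nonlinearly Distorted Convolutive Mixtures with Enough Channel Memory

Claude

*Autonomous unpublished manuscript*

*Abstract*—Bounded Component Analysis (BCA) separates dependent sources from linear mixtures using only the shape of their support. For instantaneous mixtures, this principle fails once the mixing is nonlinear. This article shows that convolution restores it. We consider $p$ bounded sources that pass through an unknown $q\times p$ FIR channel with a stable left inverse, and then through an unknown time-invariant nonlinear system. That system and its inverse need only be continuous and of finite memory. The sources may be dependent and non-stationary, but their windows of a fixed length must fill a box. Under an explicit algebraic condition on the channel, we prove that the observed windows determine the sources up to order, delay, scale and offset. The condition holds for almost every channel that is long enough relative to $q/p$ and to the nonlinear memory. For memoryless nonlinearities the threshold is exact: identifiability holds for almost every channel with $L$ taps if and only if $q\le p(L-1/L)$. For Lipschitz systems, a support mismatch $\varepsilon$ causes a uniform source error $O(\varepsilon\log(1/\varepsilon))$, which gives a guarantee for one finite record with bounded noise. We do not claim an efficient algorithm.

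*Index Terms*—Bounded Component Analysis, Nonlinear Blind Source Separation, Convolutive Mixtures, Dependent Sources, Identifiability.

## I. INTRODUCTION

Blind Source Separation (BSS) recovers signals from their mixtures without training data [1]. When the sources are bounded, the usual independence assumption can be replaced by a geometric one, namely that the joint support is a product. This is the basis of Bounded Component Analysis [2], [3] and of its extension to other polytopes [4]. Inan and Erdogan carried the approach to convolutive mixtures, first for stationary sources [5] and then in a deterministic form that needs no stationarity [6]. The assumption in [6] concerns only the *set* of source windows that occur in the record.

These results require linear mixing, and the reason seems fundamental. A box has many homeomorphisms onto itself, so the support of an instantaneous nonlinear mixture cannot reveal the sources. Even independence is insufficient in that setting [7].

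Earlier work overcomes this obstacle in two ways. The first is to restrict the nonlinearity. Post-nonlinear models distort each channel output separately [8], [9]. For instantaneous models of this type, support boundaries were used in [10], and null spaces were used for dependent components in [11]. Factorized support was proposed as a principle for representation learning in [12], and is proved to identify latent variables under polynomial mixing in [13]. Recent results assume a scattered Jacobian [14], an orthogonal Jacobian [15], or real analytic mixing of independent sources [16].

The second way allows a general smooth nonlinearity but relies on independent sources or innovations with temporal structure [17]–[19]. The closest model to ours is the latent linear autoregression of [19], whose innovations are independent. Latent dynamics also constrain the nonlinearity in [20], where the dynamics are known or belong to a specified class.

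In this article we show that neither restriction is needed when the channel has enough memory. Convolution, which is the difficulty in [6], becomes the source of identifiability. The sources are those of deterministic BCA, with one strengthening: their windows must fill the box rather than only visit its vertices. The contributions are as follows.

1) For FIR channels that have a stable left inverse and satisfy an explicit memory condition, the observed windows of one fixed length determine the sources. The nonlinear system may couple all channel outputs and may have memory. It must be continuous, with a continuous finite-memory inverse. No componentwise nonlinear ambiguity remains.

2) For Lipschitz systems the result is stable, with error $O(\varepsilon\log(1/\varepsilon))$. If the conditional source densities are bounded below, the noiseless error decays as a power of the record length, although the exponent is small.

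3) The memory condition holds for almost every sufficiently long channel. For memoryless nonlinearities we find the exact generic threshold, $q\le p(L-1/L)$.

To our knowledge, no earlier identifiability result allows both an unstructured nonlinearity and dependent sources with no side information.

Section II gives the setup. Section III presents the criterion and the separation theorems, and Section IV determines which channels they cover. Section V contains examples and Section VI concludes. The proofs are in the Appendix.

*Notation:* Signals are sequences indexed by $k\in\mathbb Z$, and juxtaposition of filters means convolution. Table I lists the other conventions.

| Notation | Meaning |
|---|---|
| $\lVert x\rVert$ | Supremum of the absolute entries of a vector or signal |
| $\lVert A\rVert_1$ | Largest row sum of absolute values, over all taps of the filter $A$ |
| $z$, $e_m$ | Unit delay, $m$th standard basis vector |
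| $d_H$ | Hausdorff distance in the norm $\lVert\cdot\rVert$ |
| $\Delta_\alpha\varphi(\xi)$ | $\varphi(\xi+\alpha)-\varphi(\xi)$ |

TABLE I. Notation.

## II. NONLINEAR CONVOLUTIVE BCA SETUP

Fix integers $q\ge p\ge1$, $n\ge 1$, $L\ge1$, $R\ge0$ and constants $\Lambda\ge1$, $0<\rho<1$. The setup has the following parts.

- **Sources.** The source sequence $s$ lies in $\mathcal S=([-1,1]^p)^{\mathbb Z}$. Unknown ranges and offsets are absorbed into the mixing system.

- **Channel.** The channel output is
$$x(k)=(Hs)(k)=\sum_{j=0}^{L-1}H(j)s(k-j)\in\mathbb R^q ,$$
and we write $\mathcal X=H\mathcal S$. We assume $\|H\|_1\le\Lambda$, and that some two-sided filter $W$ satisfies $WH=I$ and $\|W(j)\|_1\le\Lambda\rho^{|j|}$. Suitable $\Lambda,\rho$ exist whenever $H(z)$ has full column rank on the unit circle: take $W=(H(1/z)^TH(z))^{-1}H(1/z)^T$. No minimum-phase assumption is made.

- **Nonlinear system.** The noiseless observations are
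$$(Fx)(k)=f\big(x(k-R),\dots,x(k+R)\big)\in\mathbb R^n .$$
We assume that there is a system $(Gy)(k)=g(y(k-R),\dots,y(k+R))$ with $GFx=x$ for all $x\in\mathcal X$. The maps $f$ and $g$ are continuous on their full Euclidean domains. For $R=0$, this covers every continuous $f$ that is injective on the range of $x(0)$, by the Tietze extension theorem.

A *model* is a quadruple $\mathfrak m=(H,W,F,G)$ with these properties, and its *separator* is $WG$. A model is *Lipschitz* if $f$ and $g$ are $\Lambda$-Lipschitz. We write $\mathfrak m$ for the true model and $\mathfrak m'=(H',W',F',G')$ for a candidate with the same parameters $p,q,n,L,R,\Lambda,\rho$. The *window set* of a model is the compact set
$$\mathcal Y_K(\mathfrak m)=\big\{((FHs)(k))_{|k|\le K}:\ s\in\mathcal S\big\}.$$

A *perfect separation filter* is a filter $\Pi$ of the form
$$(\Pi s)_m(k)=\pm s_{\pi(m)}(k-d_m),$$
where $\pi$ is a permutation and the $d_m$ are integers.

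We observe $y(k)=(FHs)(k)+\nu(k)$ for $k=1,\dots,N$, where $\|\nu\|\le\sigma$. Let $\hat{\mathcal Y}_K$ be the set of windows $(y(k-K),\dots,y(k+K))$ contained in the record. Each of them depends on $2K+2R+L$ consecutive source vectors.

*Assumption* **(A$_\delta$)**: These source windows come within distance $\delta$ of every point of the cube $[-1,1]^D$, where $D=p(2K+2R+L)$.

The assumption says nothing about how often a window occurs, so it allows dependence and non-stationarity. It is stronger than the vertex assumption of [6], and it excludes finite alphabets when $\delta$ is small. Some such strengthening is natural, because an unstructured nonlinearity is unconstrained away from the data.

## III. BLIND SOURCE SEPARATION

We first state the conditions on the channel and the criterion. We then give the exact separation theorem and its stable version.

### A. Channel Conditions

A *burst* of $H$ is a sequence $Hu$ with $u$ finitely supported. Its *length* is the number of time instants from its first to its last nonzero sample, inclusive. Let $\ell(H)\le L$ be the least length of a nonzero burst. Define
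$$Q=\{(x(k))_{|k|\le2R}:x\in\mathcal X\},\qquad E=\operatorname{span}Q .$$
We require one of the following two conditions, of the true channel only.

**(C1)** For some integer $d\ge0$, we have $\ell(H)>12R+2d+1$, and every element of $E$ is the restriction to $[-2R,2R]$ both of a burst that vanishes for $k>2R+d$ and of a burst that vanishes for $k<-2R-d$.

**(C2)** $R=0$, every tap $H(j)$ has rank $p$, and $\mathbb R^p$ is spanned by the blocks $\kappa_j$ of the vectors $(\kappa_0,\dots,\kappa_{L-1})$ that satisfy $\sum_jH(j)\kappa_j=0$.

Section IV simplifies these conditions. For a square channel and a memoryless nonlinearity, for example, (C1) holds as soon as no burst consists of a single sample.

### B. Criterion

We choose a candidate whose outputs reproduce the observed windows, by minimizing
$$J(\mathfrak m')=d_H\big(\hat{\mathcal Y}_K,\mathcal Y_K(\mathfrak m')\big). \tag{1}$$
One direction of the distance asks that the candidate's image of the source box contain the data. The other asks that the data fill this image.

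**Theorem 1:** There is an integer $K_0$, depending only on $p,L,R,\Lambda,\rho$, with the following property. Let $H$ satisfy (C1) or (C2), and let $K\ge K_0$. If $\mathcal Y_K(\mathfrak m')=\mathcal Y_K(\mathfrak m)$, then there is a perfect separation filter $\Pi$ such that
$$W'G'FHs=\Pi s\qquad\text{for all }s\in\mathcal S .$$
In particular, for an infinite noiseless record that satisfies (A$_\delta$) for every $\delta>0$, every global minimizer of (1) separates the sources exactly.

*Proof:* See Appendix A.

The proof rests on an exchange argument. A burst is a change of $x$ that can be made without affecting distant source samples. Any other local change of $x$ leaves a trace far away, and that trace pushes some distant pattern out of the box. Bursts can therefore be recognized from the window set, and the unknown nonlinearity must send bursts to bursts. This resembles the comparison of words by their admissible contexts in symbolic dynamics [21].

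Now let two bursts barely overlap. Their nonlinear interaction is again a burst, but it is confined to the overlap, which is too short to hold one. The interaction must vanish, and this forces the residual nonlinearity to be affine.

### C. Finite Records and Noise

**Theorem 2:** Let $H$ satisfy (C1) or (C2), let $K\ge K_0$, and let $\mathfrak m$ and $\mathfrak m'$ be Lipschitz. If $d_H(\mathcal Y_K(\mathfrak m),\mathcal Y_K(\mathfrak m'))\le\varepsilon$ with $0<\varepsilon\le1/2$, then there is a perfect separation filter $\Pi$ such that
$$\|W'G'FHs-\Pi s\|\le C\,\varepsilon\log(1/\varepsilon)\qquad\text{for all }s\in\mathcal S .$$
The constant $C$ depends only on $H$ and the fixed parameters of Section II.

*Proof:* See Appendix A.

For a finite record, the separator output $o$ is computed by applying $W'$ to $G'y$, with the unavailable samples of $G'y$ set to zero.

**Corollary 1:** Let $H$ satisfy (C1) or (C2), let $K\ge K_0$, let $\mathfrak m$ be Lipschitz, and assume (A$_\delta$). Then $J(\mathfrak m)\le\Lambda^2\delta+\sigma$. For every Lipschitz candidate with $\varepsilon:=J(\mathfrak m')+\Lambda^2\delta+\sigma\le1/2$, there is a perfect separation filter $\Pi$ such that
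$$\|o(k)-(\Pi s)(k)\|\le C\big(\varepsilon\log(1/\varepsilon)+\rho^{\min(k,N-k)}\big),\qquad 1\le k\le N .$$
Moreover, suppose that the conditional density of each $s(k)$ given its past is at least a fixed positive constant on $[-1,1]^p$. Then, for large $N$, (A$_\delta$) holds with probability at least $1-1/N$ for some $\delta=O((\log N/N)^{1/D})$.

*Proof:* See Appendix B.

Thus, without noise, any Lipschitz candidate that fits at least as well as the true model has error $O(N^{-1/D}\log^2N)$ away from the ends of the record. This is a polynomial rate for a fixed system, but $D$ grows with $p$ and with the window length.

## IV. IDENTIFIABLE CHANNELS

In the next theorem, "almost every" refers to Lebesgue measure on the taps. The constants $\Lambda,\rho$ are chosen to suit the channel.

**Theorem 3:** Almost every channel has full column rank on the unit circle. Among channels with this property, the following statements hold.

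a) If $q=p$, then (C1) holds whenever $\ell(H)>12R+1$.

b) For any $q\ge p$ and $R\ge0$, almost every channel satisfies (C1) if
$$L>12R+1+2(\lceil q/p\rceil-1)(4R+1).$$

c) If $R=0$ and $q\le p(L-1/L)$, then almost every channel satisfies (C2).

d) If $R=0$ and $q>p(L-1/L)$, then there is a nonempty open set of channels for which the conclusion of Theorem 1 fails, for every $F$ and every $K$. For each such channel, some candidate has the true window sets, yet its first output is a nonlinear function that depends on all $p$ sources.

*Proof:* See Appendix C.

Parts c) and d) give the exact threshold for almost-everywhere identifiability under memoryless nonlinearities. Instantaneous mixtures ($L=1$) always fall under d), while square channels with $L\ge2$ always fall under c). If $q$ is too large, a single channel output vector can reveal enough about the individual source samples for a memoryless map to remix them.

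## V. EXAMPLES

### A. One Echo

Let
$$y(k)=f\big(s(k)+Bs(k-1)\big),$$
where $B$ is an invertible $p\times p$ matrix with no eigenvalue of modulus one, and $f$ is any continuous injective map. Both taps are invertible, so $\ell(H)=2$ and Theorem 3a) applies. The sources are identifiable however weak the echo is. With $B=0$, they can be remixed by any homeomorphism of the cube without changing the window sets. The constant in Theorem 2 must therefore deteriorate as $B\to0$.

### B. Overdetermined Channels

The Copula experiments of [6] use Gaussian taps with $(p,q,L)=(7,20,8)$ and $(5,15,6)$. Both triples satisfy the inequality in Theorem 3c), and the source windows in those experiments have full support in the cube. With probability one, the sources would therefore remain identifiable from an infinite noiseless record if the $q$ channel outputs were scrambled by an unknown homeomorphism.

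### C. Nonlinear Crosstalk with Memory

Let $p=q=2$, and let $F$ add to $x_1(k)$ an arbitrary continuous function of $x_2(k-1)$, $x_2(k)$ and $x_2(k+1)$, and then apply an arbitrary homeomorphism of $\mathbb R^2$. This system has $R=1$. By Theorem 3b), almost every channel with $L\ge14$ is covered. The candidate does not need to know this structure of $F$.

## VI. CONCLUSION

We showed that the geometric principle of BCA survives an unknown invertible finite-memory nonlinearity, provided that the source windows fill a box and the preceding channel has enough memory. The result is deterministic, it uses windows of a fixed length, and it is stable for Lipschitz systems. For memoryless nonlinearities we determined the exact generic threshold.

Three questions remain open. We have no efficient method for minimizing (1). The constants in Theorem 3b) are not claimed to be sharp. Finally, square channels with an FIR inverse, such as paraunitary channels, have single-sample bursts and satisfy neither (C1) nor (C2).

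## APPENDIX

### A. Proof of Theorems 1 and 2

We prove the two theorems together. In the Lipschitz case, $O(t)$ denotes a quantity of norm at most $Ct$, where $C$ depends only on $H$ and the fixed parameters. For Theorem 1 we take $\varepsilon=0$, and every error term below is then zero. Except for one step of Lemma 4, which is treated separately, the Lipschitz property is used only to pass errors through $F$, $G$, $F'$ and $G'$. When $\varepsilon=0$, this says only that equal inputs give equal outputs.

Restricting windows does not increase Hausdorff distance, so we may take $K=K_0$. The value of $K_0$ is fixed at the end of the proof.

Put $\mathcal X'=H'\mathcal S$, $\Phi=G'F$ and $\Phi'=GF'$. The values $(\Phi x)(k)$ and $(\Phi'x')(k)$ depend only on the input samples in $[k-2R,k+2R]$. We write
$$(\Phi x)(0)=\varphi\big((x(k))_{|k|\le2R}\big).$$

By hypothesis, every $x\in\mathcal X$ has a *partner* $x'\in\mathcal X'$, and conversely, such that $Fx$ and $F'x'$ differ by at most $\varepsilon$ on $[-K,K]$. Applying $G'$ and $G$ shows that partners satisfy
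$$\Phi x=x'+O(\varepsilon),\qquad \Phi'x'=x+O(\varepsilon)\qquad\text{on }[-K+R,K-R]. \tag{2}$$
By shift invariance, $\Phi$ is bounded on $\mathcal X$ by $\Lambda+O(\varepsilon)$, and
$$\Phi\Phi'x'=x'+O(\varepsilon)\qquad\text{at all times, for every }x'\in\mathcal X'. \tag{3}$$
Since $W'\Phi$ is bounded on $\mathcal X$, Theorem 2 is trivial when $\varepsilon$ exceeds a fixed constant. We therefore assume that $\varepsilon$ is small.

#### 1) Bursts are sent to bursts

**Lemma 1:** For every integer $a\ge0$ there is $M(a)\ge a$, depending only on $a,L,R,\Lambda,\rho$, such that the following holds when $K\ge M(a)+L+R$. If $s,\tilde s\in\mathcal S$ agree outside $[-a,a]$, then
$$\Phi H\tilde s-\Phi Hs=H'u'+O(\varepsilon)$$
for some $u'$ supported in $[-M(a),M(a)]$. The same statement holds with the two models exchanged.

*Proof:* It suffices to treat the case where $\tilde s=0$ on $[-a,a]$, since the general case is a difference of two such cases. Put
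$$x=Hs,\qquad \tilde x=H\tilde s,\qquad V=\Phi\tilde x-\Phi x,\qquad b=a+L+4R .$$
Then $V$ is supported in $[-a-2R,\,a+L+2R]$, and its values there depend only on $x$ and $\tilde x$ on $[-b,b]$. Choose an integer $h\ge0$ with
$$2\Lambda\sum_{|j|>h}\Lambda\rho^{|j|}\le\tfrac12,$$
and set $M=M(a)=b+h+L+2R$.

By finite-dimensional duality, the distance from $V$ to the subspace $\{H'u':\operatorname{supp}u'\subseteq[-M,M]\}$ is the maximum of $\langle\lambda,V\rangle$ over sequences $\lambda$ that annihilate this subspace, are supported in $[-M-L,M+L]$, and have $\ell^1$ norm at most one. Fix such a $\lambda$, and let
$$\mu=\max_{x'\in\mathcal X'}\langle\lambda,x'\rangle .$$

Let $x'=H's'$ be a partner of $x$. The functional $s'\mapsto\langle\lambda,H's'\rangle$ does not involve the samples in $[-M,M]$. We can therefore change $s'$ only outside $[-M,M]$ and obtain $x_1'\in\mathcal X'$ with $\langle\lambda,x_1'\rangle=\mu$. Note that $x_1'=x'$ on $[-M+L,M-L]$.

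Let $x_1=Hs_1$ be a partner of $x_1'$. We have $\Phi'x_1'=\Phi'x'$ on $[-b-h,b+h]$, so (2) gives
$$x_1=x+O(\varepsilon)\qquad\text{on }[-b-h,b+h]. \tag{4}$$
Now $s_1-s=W(x_1-x)$ and $\|x_1-x\|\le2\Lambda$. By (4) and the choice of $h$, the entries of $s_1-s$ on $[-a,a]$ have magnitude at most $\tfrac12+O(\varepsilon)\le1$.

Consider $s_2=s_1+\tilde s-s$. It equals $s_1-s$ on $[-a,a]$ and $s_1$ elsewhere, so $s_2\in\mathcal S$. Put $x_2=Hs_2=x_1+\tilde x-x$. The sequence $\Phi x_2-\Phi x_1$ is also supported in $[-a-2R,\,a+L+2R]$, and (4) gives
$$\Phi x_2-\Phi x_1=V+O(\varepsilon).$$
On the other hand, (2) gives
$$\langle\lambda,\Phi x_1\rangle=\mu+O(\varepsilon),\qquad \langle\lambda,\Phi x_2\rangle\le\mu+O(\varepsilon).$$
Hence $\langle\lambda,V\rangle\le C\varepsilon$, as required. The argument used neither (C1) nor (C2), so it is symmetric in the two models. ∎

From now on, we fix $a=2R+(p+1)L$ and $M=M(a)$, and we assume $K\ge M(M)+L+R$.

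#### 2) The candidate has no short bursts

For a set $S$ of times, write $S^+=S+[-2R,2R]$. Call $S$ *void* if no nonzero burst of $H$ is supported in $S^+$.

**Lemma 2:** Suppose that $V$ is supported in a void set $S$, and that $V=H'u'+O(\varepsilon)$ with $u'$ supported in $[-M,M]$. Then $V=O(\varepsilon)$.

*Proof:* Let $\tau=\|u'\|$. We may assume $\tau>0$. The sequence $x'=H'u'/\tau$ belongs to $\mathcal X'$ and is $O(\varepsilon/\tau)$ outside $S$. Therefore
$$V'=\Phi'x'-\Phi'0$$
is $O(\varepsilon/\tau)$ outside $S^+$.

By Lemma 1 with the models exchanged, $V'=Hu+O(\varepsilon)$ for some $u$ supported in $[-M(M),M(M)]$. On this finite-dimensional space of inputs, the linear map sending $u$ to the restriction of $Hu$ outside $S^+$ is injective. Indeed, $S$ is void and $WH=I$. Only finitely many such maps occur as $S$ varies, so their inverses are uniformly bounded. It follows that $u$, and hence $V'$, is $O(\varepsilon+\varepsilon/\tau)$.

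Applying $\Phi$ to $\Phi'x'$ and to $\Phi'0$, and using (3), we obtain $x'=O(\varepsilon+\varepsilon/\tau)$. But $\|W'x'\|=1$. Thus $1\le C(\varepsilon+\varepsilon/\tau)$, which gives $\tau=O(\varepsilon)$ because $\varepsilon$ is small. When $\varepsilon=0$, it contradicts $\tau>0$. ∎

#### 3) Second differences are small

**Lemma 3:** Under (C1) or (C2), there is $c_0>0$, depending on $H$ and $R$, such that
$$\Delta_\alpha\Delta_\beta\varphi(\xi)=O(\varepsilon)$$
whenever $0<r\le1$, $\xi\in(1-r)Q$, $\alpha,\beta\in E$ and $\|\alpha\|,\|\beta\|\le c_0r$.

*Proof:* Choose $s\in(1-r)\mathcal S$ such that $Hs$ restricts to $\xi$. For inputs $u,v$ supported in $[-a,a]$ and of norm at most $r/2$, put
$$V=\Phi H(s+u+v)-\Phi H(s+u)-\Phi H(s+v)+\Phi Hs .$$
This sequence has three properties.

- By two applications of Lemma 1, $V=H'u'+O(\varepsilon)$ with $u'$ supported in $[-M,M]$.
- $V$ is supported in $(\operatorname{supp}Hu)^+\cap(\operatorname{supp}Hv)^+$.
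- $V(0)=\Delta_\alpha\Delta_\beta\varphi(\xi)$, where $\alpha$ and $\beta$ are the restrictions of $Hu$ and $Hv$ to $[-2R,2R]$.

*Case (C1).* Choose $u$ and $v$ such that $Hu$ restricts to $\alpha$ and vanishes for $k>2R+d$, while $Hv$ restricts to $\beta$ and vanishes for $k<-2R-d$. By making these choices on a basis of $E$, we can take $u$ and $v$ to be linear in $\alpha$ and $\beta$.

Both inputs can be supported in $[-a,a]$. We may delete the samples of $u$ before $-2R-L$ and those of $v$ after $2R$ without affecting the stated properties. For the other ends, choose $p$ rows $H_I$ of $H$ with $P(z)=\det H_I(z)\not\equiv0$. The identity $Pu=\operatorname{adj}(H_I)H_Iu$ shows that the support of a finite input extends at most $p(L-1)$ samples beyond that of its burst, on either side. Finally, $d<L$ because $\ell(H)\le L$.

For small $c_0$, both inputs have norm at most $r/2$. The sequence $V$ is supported in $[-4R-d,\,4R+d]$, which is void because $\ell(H)>12R+2d+1$. Lemma 2 gives the claim.

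*Case (C2).* Here $R=0$. Since every tap is injective, a nonzero burst has length at least $L$, and a burst of length exactly $L$ has $L$ nonzero samples. Hence every proper subset of $L$ consecutive times is void.

First let $u$ consist of one sample $\alpha_0$ at time $-i$, and let $v$ consist of one sample $\beta_0$ at time $-j$, where $0\le i,j<L$ and $i\ne j$. The supports of $Hu$ and $Hv$ intersect in a void set, so
$$\Delta_{H(i)\alpha_0}\Delta_{H(j)\beta_0}\varphi(\xi)=O(\varepsilon)\qquad(i\ne j). \tag{5}$$

We will combine such bounds through the telescoping identity
$$\Delta_{\alpha_1+\alpha_2}\psi(\xi)=\Delta_{\alpha_1}\psi(\xi)+\Delta_{\alpha_2}\psi(\xi+\alpha_1).$$
Each use involves a bounded number of increments of size $O(c_0r)$. As $Q$ contains a ball of $E$, a small $c_0$ keeps all base points inside $Q$ with a margin proportional to $r$.

Next let $(\kappa_0,\dots,\kappa_{L-1})$ be a vector as in (C2), of size $O(c_0r)$, and take $\alpha_0=\kappa_i$. Place both $\alpha_0$ and $\beta_0$ at time $-j$. Then $V$ is supported on the $L$ consecutive times $[-j,L-1-j]$, and
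$$V(i-j)=\Delta_{H(i)\kappa_i}\Delta_{H(i)\beta_0}\varphi\big((Hs)(i-j)\big).$$
Since $H(i)\kappa_i=-\sum_{l\ne i}H(l)\kappa_l$, this sample is $O(\varepsilon)$ by (5) and telescoping. Setting it to zero leaves a sequence with void support, so Lemma 2 gives $V=O(\varepsilon)$. In particular,
$$V(0)=\Delta_{H(j)\alpha_0}\Delta_{H(j)\beta_0}\varphi(\xi)=O(\varepsilon).$$

The blocks $\kappa_i$ span $\mathbb R^p$, so telescoping extends this bound to every $\alpha_0$ of size $O(c_0r)$. Thus (5) also holds for $i=j$. The ranges of the taps span $E$, and one more telescoping step finishes the proof. ∎

#### 4) The residual nonlinearity is affine

Put $\eta=\varepsilon\log(1/\varepsilon)$, with $\eta=0$ when $\varepsilon=0$.

**Lemma 4:** There are a filter $A$ with taps in $[-2R,2R]$ and a constant vector $b_0$ such that
$$\Phi x=Ax+b_0+O(\eta)\qquad\text{for all }x\in\mathcal X .$$

*Proof:* We use the following form of Whitney's theorem [22]. If $\psi$ is a continuous real function on a convex body in $\mathbb R^m$, then its uniform distance from the affine functions is at most $C_m\sup|\Delta_\alpha^2\psi(\xi)|$. The supremum is over $\xi$ and $\xi+2\alpha$ in the body, and $C_m$ depends only on $m$.

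A second difference with step $\alpha$ is a sum of $t^2$ second differences with step $\alpha/t$ along the same segment. Hence Lemma 3 bounds by $O(\varepsilon)$ every second difference along a segment of length $O(r)$ in $(1-r)Q$. Taking $r=1/2$ and applying Whitney's theorem to each component, we obtain an affine map whose difference $\psi$ from $\varphi$ is $O(\varepsilon)$ on $\tfrac12Q$.

Fix $\xi\in Q$, and put
$$\theta_m=1-2^{-m},\qquad I_m=\psi(\theta_{m+1}\xi)-\psi(\theta_m\xi).$$
For $m\ge1$, the four numbers $\theta_{m-1}$, $\theta_{m-1}+2^{-m-1}$, $\theta_m$, $\theta_{m+1}$ are equally spaced. The corresponding multiples of $\xi$ lie in $(1-2^{-m-1})Q$, so the three successive increments of $\psi$ agree up to $O(\varepsilon)$. Therefore
$$I_m=\tfrac12I_{m-1}+O(\varepsilon).$$
As $I_0=O(\varepsilon)$, every $I_m$ is $O(\varepsilon)$, and $\psi(\theta_m\xi)=O(m\varepsilon)$.

If $\varepsilon=0$, continuity gives $\psi(\xi)=0$. In the Lipschitz case, the affine map has bounded slope because it approximates $\varphi$ on $\tfrac12Q$. Thus $\psi$ is $C$-Lipschitz on $Q$, and $\psi(\xi)=O(m\varepsilon+2^{-m})$. We take $m=\lceil\log_2(1/\varepsilon)\rceil$. Extending the linear part from $E$ and using shift invariance gives the filter $A$. ∎

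#### 5) The affine map is a perfect separation

Apply Lemma 1 to $s=0$ and to a unit impulse in each source. Together with Lemma 4, this gives a $p\times p$ filter $T$ with taps in $[-M,M]$ such that
$$\|AH-H'T\|_1=O(\eta). \tag{6}$$

Let $\lambda$ be a row filter with taps in $[-K+R,K-R]$ and $\|\lambda\|_1\le C$. By (2), the maximum of $(\lambda x')(0)$ over $\mathcal X'$ and the maximum of $(\lambda\Phi x)(0)$ over $\mathcal X$ differ by $O(\varepsilon)$. By Lemma 4 and (6), this means
$$\|\lambda H'\|_1=\|\lambda H'T\|_1+\sum_j\lambda(j)b_0+O(\eta).$$
Using both $\lambda$ and $-\lambda$, we obtain $b_0=O(\eta)$ and
$$\|\lambda H'T\|_1=\|\lambda H'\|_1+O(\eta). \tag{7}$$

Call a row filter $c$ a *test filter* if $c=e_m^T$, or if $c=e_m^T\pm z^je_{m'}^T$ with $|j|\le2M$ and $(m',j)\ne(m,0)$. Define
$$\theta=\max_c\big|\,\|cT\|_1-\|c\|_1\big|,\qquad \omega=\min_\Pi\|T-\Pi\|_1,$$
where $c$ ranges over test filters and $\Pi$ over perfect separation filters. We bound each of these quantities by the other.

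*First bound.* Put $N_0=p(2M+1)$ and $C_0=6N_0+3$. We claim that
$$\omega\le C_0\theta. \tag{8}$$
Every row of $T$ has norm within $\theta$ of one. Let $t=e_m^TT$ and $t'=z^je_{m'}^TT$, with indices as in a test filter. We have
$$\|t+t'\|_1+\|t-t'\|_1=2\|t\|_1+2\|t'\|_1-2\sum\min(|t|,|t'|),$$
where the sum is over entries. The left side is at least $4-2\theta$, so the sum is at most $3\theta$. Consequently each column of $T$, over all rows and taps, has at most one entry of magnitude greater than $3\theta$.

Suppose $\theta<1/(3N_0+1)$. Each row has $N_0$ entries and norm at least $1-\theta$, so it contains an entry of magnitude greater than $3\theta$. There is then exactly one such entry in every row and every column, and $\omega\le(6N_0+1)\theta$. If instead $\theta\ge1/(3N_0+1)$, then $\omega\le2+\theta\le C_0\theta$. This proves (8).

*Second bound.* Choose an integer $M_1\ge4M+L$ such that
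$$\frac{4\Lambda^2\rho^{M_1-2M}}{1-\rho}\le\frac1{2C_0},$$
and set
$$K_0=\max\{M(M)+L+R,\ M_1+R\}.$$
This number depends only on $p,L,R,\Lambda,\rho$.

For a test filter $c$, let $\lambda$ be $cW'$ truncated to $[-M_1,M_1]$. Then $\lambda H'=c+\zeta$, where $\|\zeta\|_1\le1/(2C_0)$ and $\zeta$ has no taps in $[-M_1+L,M_1-L]$. The filters $c$ and $\zeta$ have disjoint supports, and so do $cT$ and $\zeta T$. Hence (7) gives
$$\|cT\|_1+\|\zeta T\|_1=\|c\|_1+\|\zeta\|_1+O(\eta).$$
Since $\|\zeta\Pi\|_1=\|\zeta\|_1$ for every $\Pi$, we also have
$$\big|\|\zeta T\|_1-\|\zeta\|_1\big|\le\omega\|\zeta\|_1 .$$
It follows that $\theta\le\omega/(2C_0)+O(\eta)$.

Combining this with (8) gives $\omega=O(\eta)$. For the minimizing $\Pi$ and every $s\in\mathcal S$,
$$W'\Phi Hs=W'H'Ts+O(\eta)=\Pi s+O(\eta).$$
This proves Theorem 2 and the first assertion of Theorem 1.

For the last assertion of Theorem 1, continuity of $f$ makes $\hat{\mathcal Y}_K$ dense in $\mathcal Y_K(\mathfrak m)$. Thus $J(\mathfrak m)=0$, and every global minimizer has the same compact window set as $\mathfrak m$. ∎

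### B. Proof of Corollary 1

Every observed window is within $\sigma$ of $\mathcal Y_K(\mathfrak m)$. Since $FH$ is $\Lambda^2$-Lipschitz, (A$_\delta$) places every point of $\mathcal Y_K(\mathfrak m)$ within $\Lambda^2\delta+\sigma$ of an observed window. Hence $J(\mathfrak m)\le\Lambda^2\delta+\sigma$, and the triangle inequality gives
$$d_H(\mathcal Y_K(\mathfrak m),\mathcal Y_K(\mathfrak m'))\le\varepsilon .$$
Theorem 2 now applies. The noise changes the available samples of $G'FHs$ by at most $\Lambda\sigma$. The unavailable samples are bounded by a constant, so omitting them changes the output at time $k$ by at most $C\rho^{\min(k,N-k)}$. This proves the error bound.

For the last statement, let $c$ be the lower bound on the conditional densities. Divide $[-1,1]^D$ into $m^D$ equal cubes. Each of a sequence of disjoint source windows falls in a given cube with conditional probability at least $c^{D/p}(2/m)^D$. For large $N$, the record contains at least $Np/(2D)$ such windows. The probability that some cube is missed is therefore at most
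$$m^D\exp(-c_1Nm^{-D}),$$
where $c_1>0$ depends only on $c$, $p$ and $D$. For $m=\lfloor(c_1N/(2\log N))^{1/D}\rfloor$ and large $N$, this is at most $1/N$. We take $\delta=2/m$. ∎

### C. Proof of Theorem 3

We use the fact that a nonzero polynomial vanishes only on a null set.

Let $P(z)$ be the determinant of the first $p$ rows of $H(z)$. For $L=1$ it is almost everywhere a nonzero constant. For $L\ge2$, if the real polynomial $P$ has a root on the unit circle, then it shares that root with $z^{p(L-1)}P(1/z)$, and their resultant vanishes. The resultant is a polynomial in the taps, and it is nonzero when those rows equal $(1+z^{L-1}/2)I$. This proves the first assertion.

*Part a).* Here $P=\det H$. For every finitely supported $v$, the sequence $Pv=H\operatorname{adj}(H)v$ is a burst. After a shift, $P$ has a nonzero constant coefficient. By solving a triangular system, we can prescribe $Pv$ arbitrarily on $[-2R,2R]$ while it vanishes for $k<-2R$. Using the last nonzero coefficient of $P$ gives the opposite direction. Thus (C1) holds with $d=0$.

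*Part b).* Put $m=4R+1$, $t=\lceil q/p\rceil$ and $d=(t-1)m$. Almost everywhere, $H(0)$ and $H(L-1)$ are injective, so $\ell(H)=L>12R+2d+1$.

Consider inputs supported at times at most $2R+d-L+1$. Their bursts vanish for $k>2R+d$. The restrictions of these bursts to $[-2R,2R]$ fill $\mathbb R^{qm}$ exactly when a certain matrix, whose entries are taps or zeros, has full row rank. It suffices to exhibit one channel for which this holds.

Let the only nonzero taps be $H(L-1-im)=E_i$ for $0\le i<t$, where the columns of the matrices $E_i$ together span $\mathbb R^q$. For $|k|\le2R$, an input at time $k-(L-1-im)$ is allowed. It contributes through $E_i$ at time $k$ and nowhere else in the window. The rank is therefore full. Time reversal gives the other half of (C1).

*Part c).* Let $\tilde H=[H(0)\ \cdots\ H(L-1)]$. The hypothesis is equivalent to $L(pL-q)\ge p$. Almost everywhere, every tap has rank $p$ and $\ker\tilde H$ has dimension $pL-q$, with a basis that depends rationally on the taps.

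This basis has $L(pL-q)\ge p$ blocks, and they span $\mathbb R^p$ unless certain minors vanish. A generic subspace of dimension $pL-q$ has spanning blocks, and every subspace of this dimension is the kernel of some $\tilde H$. Hence these minors do not all vanish identically, and (C2) holds almost everywhere.

*Part d).* Put $d_0=\max(pL-q,0)$, so that $Ld_0\le p-1$. Let
$$w_0=\big(1,\tfrac1{8p},\dots,\tfrac1{8p}\big)^T\in\mathbb R^p .$$
Choose $\tilde H$ of full rank such that its kernel has a basis whose $Ld_0$ blocks are linearly independent and orthogonal to $w_0$.

For every nearby channel, the blocks remain independent and vary continuously. There is therefore a vector $w$ orthogonal to all of them such that $w_1=1$, every $w_m$ is nonzero, and $\sum_{m\ge2}|w_m|\le1/4$. Intersecting this neighborhood with the open dense set of channels of full column rank on the unit circle gives the required open set.

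Let $\gamma$ be a nonzero smooth function supported in $[-1/4,1/4]$ with $|\gamma'|\le1/2$, and define
$$\psi(s)=s+\gamma(w^Ts)e_1 .$$
This map is strictly increasing along each line parallel to $e_1$. Within the cube it moves only points with $|s_1|\le1/2$. It is therefore a homeomorphism of the cube.

Because $w$ is orthogonal to all blocks of $\ker\tilde H$, there are linear functionals $\omega_j$ on $\mathbb R^q$ such that
$$\omega_j\Big(\sum_lH(l)v_l\Big)=w^Tv_j\qquad\text{for all }v_0,\dots,v_{L-1}\in\mathbb R^p .$$
Define
$$\chi(\xi)=\xi+\sum_j\gamma(\omega_j(\xi))H(j)e_1 .$$
Then $\omega_j(\chi(\xi))=(\mathrm{id}+\gamma)(\omega_j(\xi))$. Thus $\omega_j(\xi)$, and hence $\xi$, can be recovered continuously from $\chi(\xi)$, and $\chi$ is a homeomorphism of $\mathbb R^q$. Applying $\chi$ and $\psi$ sample by sample, we have
$$\chi(Hs)=H\psi(s).$$
The candidate $(H,\,W,\,F\circ\chi^{-1},\,\chi\circ G)$ therefore has the same window sets as $\mathfrak m$ for every $K$. Its separator outputs $\psi(s(k))$, whose first component is nonlinear and depends on every source. ∎
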